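# Under-Noised Bootstrapping: A Sharp Law for the JVP Correction in Data-Free Diffusion Distillation

Claude

*Autonomous unpublished manuscript*

**Table 1.** Worst-case second moment of the JVP correction for an exact student in dimension $D$. Here $\eta$ is the fraction of the noise variance missing from the training state. Every entry is tight up to constants.

| Training states | Worst-case order |
|---|---|
| Teacher path, or bootstrapped states with $\eta\le D^{-1/2}$ | $D\log D$ |
| Bootstrapped states with $\eta\ge D^{-1/2}$ | $\eta^2D^2\log(e/\eta)$ |
| Average of two bootstrapped states, fixed ratio $m\in(0,1)$ | $D^2$ |
| Variance-matched bootstrapped states | $D\log D$ |

## Abstract

Data-free flow-map distillation trains on states that the student builds from its own predictions. The training target contains a Jacobian–vector product (JVP) whose norm is observed to be large and erratic. We ask how large this term is when the student is already exact. The bootstrapped states of Consistent Distribution Matching Distillation then carry only a fraction $1-\eta$ of the noise variance that the teacher expects. We prove that the second moment of the JVP, maximized over all data distributions with finite variance in dimension $D$, has order
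$$D\,(1+\eta^2D)\,\log\frac{eD}{1+\eta^2D}.$$
It is $D\log D$ on the teacher path, begins to grow at $\eta\asymp D^{-1/2}$, and is $D^2$ at any fixed deficit. Averaging two correctly distributed states, as the published algorithm does, also gives $D^2$. Changing one noise coefficient restores $D\log D$ at no cost. No smoothness of the data is assumed.

## 1 Introduction

Flow-map students learn the average velocity of a teacher over a time interval (Geng et al., 2025). Their target contains the total time derivative of that average, computed by a JVP. This derivative is a known source of unstable training (Lu and Song, 2025).

Consistent Distribution Matching Distillation (CDMD; Fu et al., 2026) evaluates the JVP without data. The student denoises a prior sample to a *balancing time* $s$, and the result is renoised to the training time $t$. Fu et al. introduce a second-moment statistic for the JVP on these states and use it to compare tangent directions empirically. They list the lack of a rigorous analysis of the term as a limitation.

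Their construction has a second design choice, the state itself. Its two extremes, $s=0$ and $s=t$, have the teacher's marginal once the student is exact. The states in between do not, because the renoising rule adds standard deviations where variances should add. This leads to our question: *with a perfect student and the teacher's tangent, how much does the missing noise inflate the JVP?*

We give three results.

1. We determine the worst-case JVP second moment up to constants, jointly in the dimension and the noise deficit. Even without a deficit, this improves the $O(D^{7/4})$ that follows from the sharp acceleration estimate of Gao and Jiao (2026) to $\Theta(D\log D)$.
2. We show that the averaging step in the CDMD algorithm has worst-case order $D^2$, although each of the two averaged states has order $D\log D$.
3. We give two replacements, of the same computational cost, that attain $D\log D$.

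## 2 Background

**Teacher and flow map.** Let $X\sim p_0$ on $\mathbb R^D$ with $\mathbb E|X|^2<\infty$. Let $\epsilon$ be an independent standard Gaussian, and let $p_t$ be the law of $(1-t)X+t\epsilon$. The teacher is the marginal velocity $v$ of this path. Its flow map is $f(x,t,r)$, and its average velocity is $u=(x-f)/(t-r)$. The student is *exact* throughout: it equals $u$, and $t\mapsto f(z,1,t)$ is a teacher trajectory with marginals $p_t$ when $z\sim p_1$.

**The JVP statistic.** With the teacher tangent, the JVP is
$$\mathcal G=\partial_tu+(D_xu)\,v=\frac{v-u}{t-r}.$$
For training states with law $q_t$, Fu et al. (2026, Section 3.2) study $\mathbb E_{q_t}|\mathcal G-\mathbb E_{p_t}\mathcal G|^2$. We average it over time pairs:
$$\mathcal M=\mathbb E_{r<t}\,\mathbb E_{q_t}\big|\mathcal G-\mathbb E_{p_t}\mathcal G\big|^2 .\tag{1}$$
Pairs with $r=t$ are omitted, since the loss multiplies their JVP by zero.

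**Time sampling.** Write $\sigma(t)=t/(1-t)$, $j=\log\sigma(r)$, $k=\log\sigma(t)$ and $h=k-j$. We assume that $(j,k)$ has a density on $\{j<k\}$ that is at most $Ce^{-c(j^2+k^2)}$ and is bounded below for $|j|,|k|\le1$. Ordered logit-normal pairs satisfy this.

## 3 The JVP correction on bootstrapped states

### 3.1 The noise deficit

The CDMD state with balancing time $s\le t$ is
$$\hat x_t=\frac{1-t}{1-s}f(z,1,s)+\frac{t-s}{1-s}\,\epsilon .\tag{2}$$
Fix the ratio $\rho=\sigma(s)/\sigma(t)\in[0,1]$. After division by $1-t$, the first term has the law of $X+\sigma(s)\epsilon'$, and the second equals $(\sigma(t)-\sigma(s))\epsilon$. Hence
$$\frac{\hat x_t}{1-t}\ \overset{d}{=}\ X+\sqrt{1-\eta}\;\sigma(t)\,\epsilon,\qquad \eta=2\rho(1-\rho)\in[0,\tfrac12].\tag{3}$$
We call $\eta$ the *noise deficit*. Algorithm 1 of Fu et al. instead averages the two extreme states:
$$\hat x_t=m\big[(1-t)f(z,1,0)+t\epsilon\big]+(1-m)f(z,1,t).\tag{4}$$

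### 3.2 The size of the correction

**Theorem 3.1 (Sharp law).** *Use the states (2), and put $K=1+\eta^2D$. The following hold for all $D\ge D_0$ and $\eta\in[0,\frac12]$, with constants depending only on the time sampling.*

*(a) The worst-case second moment satisfies*
$$c\,DK\log\frac{eD}{K}\ \le\ \sup_{p_0}\mathcal M\ \le\ C\,DK\log\frac{eD}{K}.$$

*(b) For every $p_0$, every $a\in\mathbb R$ and every fixed gap $h>0$,*
$$\int_a^{a+1}(1-t)^2\,\mathbb E_{q_t}|v-u|^2\,dk\ \le\ C\min\{D,\ hDK,\ h^2D^3\}.$$
*For $a=-\frac12$ and a suitable gap $h\asymp1/D$, the supremum of the left side over $p_0$ is of order $K$.*

Part (b) concerns $v-u=(t-r)\mathcal G$, the term that enters the loss. At a gap of order $1/D$, its time-averaged square is $O(1)$ on the teacher path. At a fixed deficit it can be of order $D$.

**Theorem 3.2 (Averaged states).** *Use the states (4) with a fixed $m\in(0,1)$. For all large $D$,*
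$$c_mD^2\le\sup_{p_0}\mathcal M\le C_mD^2 .$$

**Corollary 3.3 (Repairs).** *Either of the following gives $\sup_{p_0}\mathcal M\asymp D\log D$.*

1. *In (2), replace the coefficient of $\epsilon$ by $(1-t)\sqrt{\sigma(t)^2-\sigma(s)^2}$, for any choice of $s\le t$.*
2. *In (4), pick one of the two states at random instead of averaging them.*

Both repairs give $q_t=p_t$, so the corollary is the case $\eta=0$ of Theorem 3.1. The first coefficient is that of the usual forward kernel (Kingma et al., 2021).

**Inexact students.** For any student $u_\theta$ with JVP $\mathcal G_\theta$, the CDMD residual is $\mathcal R_\theta=u_\theta+(t-r)\mathcal G_\theta-v$. Thus
$$(t-r)(\mathcal G_\theta-\mathcal G)=\mathcal R_\theta-(u_\theta-u).$$
On the same states, a student can avoid the large correction only through a residual or velocity error of comparable size.

**Idea of the upper bound.** Along teacher trajectories, the noise prediction and the density ratio $q_t/p_t$ solve the same heat equation, up to source terms. Their energy dissipation is bounded using $\mathrm{KL}(q_t\|p_t)\le\eta^2D/2$. A two-time functional turns this dissipation into an increment bound that is linear in $h$. Its weight is the harmonic mean of the density ratios at the two times. This avoids paying for the supremum of $q_t/p_t$, which can be exponential in $D$. Full proofs are in Appendix A.

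## 4 A worst-case teacher

The lower bounds use a mixture on two blocks of $d=\lfloor D/2\rfloor$ coordinates. If $D$ is odd, the remaining coordinate is zero. Let $L=\sqrt d/20$, let $U_L$ be uniform on the sphere of radius $L$ in $\mathbb R^d$, and draw codewords $c_1,\dots,c_N$ independently from $U_L$. Set
$$p_0=\alpha\,\underbrace{\mathcal N(0,I_d)\otimes U_L}_{A}\;+\;(1-\alpha)\,\underbrace{\mathcal N\big(0,(1-\tfrac\eta2)I_d\big)\otimes\mathrm{Unif}\{c_1,\dots,c_N\}}_{B}.\tag{5}$$

**Misclassification.** An under-noised sample of $A$ has a short first block. The teacher therefore attributes it to $B$, with a log-likelihood margin of order $\eta^2d$. It then tries to decode a codeword from a second block that is independent of the code.

**Collapse.** Put $\delta\asymp\eta+d^{-1/2}$. The margin keeps this attribution in force over a window of noise levels of length $\delta$ below the decoding threshold. In that window, some codeword has posterior weight about $1/T$ with probability of order $T\delta$. The flow locks onto it within time $O(T/d)$, and the velocity changes by order $\sqrt d$. Each dyadic value of $T$ contributes $\delta^2d^2$ to $\mathcal M$, and there are order $\log(1/\delta)$ such values.

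## 5 Related work

**JVP variance.** Lu and Wang (2026) explain how a random tangent amplifies gradient variance in MeanFlow. Fu et al. (2026) find empirically that the teacher tangent is the best of three choices. We fix that tangent and study the effect of the state distribution.

**Trajectory regularity.** The closest results are distribution-free estimates on the teacher path. Brosse and Dalalyan (2026) bound the root mean square acceleration by $O(D^{3/2}/\sigma)$. Gao and Jiao (2026) obtain the sharp order $D^{5/4}/\sigma$, with lower bounds built from codebooks. Inserting their estimate into Lemma A.2 gives $\mathcal M=O(D^{7/4})$ at $\eta=0$. For stochastic samplers, increment bounds follow from a martingale property (Benton et al., 2024; Wainwright, 2026). Theorem 3.1(b) concerns deterministic trajectories and allows them to start off the teacher path.

**Tools.** Step 1 of our upper bound adapts the mismatched-estimation identity of Verdú (2010). The contraction of the forward flow is standard for heat-flow transport (cf. Kim and Milman, 2012). Testing a parabolic equation against its own solution at another time is a classical energy method (Lions, 1961). The posterior in (5) is a random energy model (Derrida, 1981). Its condensation has been studied in mismatched estimation (Huleihel and Merhav, 2014) and in diffusion models (Biroli et al., 2024).

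## 6 Conclusion

For an exact student on the teacher path, the JVP second moment is within a logarithm of linear in the dimension, for every data distribution. The intermediate and averaged states of CDMD can make it quadratic. The tolerable noise deficit is of order $D^{-1/2}$, and matching the variance removes the deficit altogether.

## Appendix A: Proofs

Constants $c,C>0$ may change between lines. They never depend on $D$, $\eta$ or $p_0$. In Section A.4 they may depend on $m$.

### A.1 Coordinates and moment bounds

Use the state $y=x/(1-t)$ and the level $\ell=\log\sigma$. Let $\mu_\ell$ be the density of $X+\sigma\epsilon$. Write $\langle\cdot\rangle$ for the posterior expectation given that this variable equals $y$. Define
$$\varepsilon=\frac{y-X}{\sigma},\qquad \partial=\sigma\nabla,\qquad n=\langle\varepsilon\rangle=-\partial\log\mu,\qquad \Sigma=\mathrm{Cov}(\varepsilon)\succeq0 .$$
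Then $\partial n=I-\Sigma$. The teacher equation is $\dot y=\sigma n$, where a dot denotes $d/d\ell$ along trajectories.

The likelihood decreases in $|y-X|$, so $\sigma^2|n|^2\le\mathbb E|y-X|^2$. The field is therefore smooth with linear growth. Its flow is a global diffeomorphism carrying $\mu_\ell$ to $\mu_k$. We write $y_\ell$ for a trajectory and $n_\ell=n(y_\ell,\ell)$.

For $\ell\le k$, the matrix $P=e^{\ell-k}\,dy_k/dy_\ell$ solves $dP/dk=-\Sigma P$ from $P=I$. Hence
$$\|P\|_{\rm op}\le1.\tag{6}$$
Consequently, pulling a function back from level $k$ to level $\ell\le k$ does not increase the norm of its $\partial$-gradient.

Let $\bar n$ be the average of $n_\ell$ over $[j,k]$ with weight proportional to $e^\ell\,d\ell$. Then $y_j=y_k-(e^k-e^j)\bar n$. Substitution gives $v=n_k/(1-t)-y_k$ and $u=\bar n/(1-t)-y_k$. Thus
$$\mathcal G=\frac{n_k-\bar n}{(1-t)(t-r)}.\tag{7}$$
Since $n$ has mean zero under every $\mu_\ell$, we have $\mathbb E_{p_t}\mathcal G=0$. So (1) is the raw second moment of $\mathcal G$.

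Let $q_k$ denote the training law in these coordinates, and put
$$V(k,h)=\mathbb E_{y_k\sim q_k}|n_{k-h}-n_k|^2 .$$

**Lemma A.1.** *Start from $y_k\sim q_k$. Suppose $\mathbb E\langle e^{c|\varepsilon|^2}\rangle\le C^D$ at every level of the trajectory. Then $\mathbb E\langle|\varepsilon|^p\rangle\le C_pD^{p/2}$ at every level, and $V(k,h)\le C\min\{D,h^2D^3\}$.*

*Proof.* Integrating the exponential tail gives the moment bounds. Along a trajectory, the log-likelihood $-|\varepsilon|^2/2$ has derivative $|\varepsilon|^2-\varepsilon\cdot n$. Also, $\langle X\rangle=y-\sigma n$ has derivative $-\sigma\dot n$. Hence
$$\dot n=\mathrm{Cov}\big(\varepsilon,\ |\varepsilon|^2-\varepsilon\cdot n\big),\qquad |\dot n|\le C\langle|\varepsilon|^3\rangle .$$
So $\mathbb E|n|^2\le CD$ and $\mathbb E|\dot n|^2\le CD^3$, which give the bound on $V$. ∎

For the states (3), comparing the two Gaussian kernels gives $q_k\le(1-\eta)^{-D/2}\mu_k\le2^{D/2}\mu_k$. The flow preserves this domination. At every level, therefore,
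$$\mathbb E\langle e^{|\varepsilon|^2/4}\rangle\le2^D,\qquad \mathbb P(|n|^2>20D)\le e^{-4D},\tag{8}$$
and Lemma A.1 applies.

**Lemma A.2.** *Suppose $\int_a^{a+1}V(k,h)\,dk\le B(h)$ for all $a$ and $h$, where $B$ is nondecreasing and at most $CD$. Then*
$$\int_a^{a+1}\mathbb E_{q_k}|n_k-\bar n|^2\,dk\le B(h),\qquad \mathcal M\le C\int_0^1\frac{B(h)}{h^2}\,dh+CD .$$

*Proof.* The first bound is Jensen's inequality. Since $t-r=(1-t)(1-r)e^k(1-e^{-h})$, equation (7) gives
$$|\mathcal G|^2\le Ce^{4|k|}\,|n_k-\bar n|^2/\min\{h,1\}^2 .$$
The time density is at most $Ce^{-c(k^2+h^2)}$. Sum over unit intervals of $k$ and integrate over $h$. ∎

### A.2 Upper bounds in Theorem 3.1

In this section, $\mathbb E$ averages over teacher trajectories with marginals $\mu_\ell$. Put $g_\ell=q_\ell/\mu_\ell$ and $\mathbb E_q[\cdot]=\mathbb E[g_\ell\,\cdot]$. The operator $\mathcal L\psi=\sigma^2\mu^{-1}\mathrm{div}(\mu\nabla\psi)$ satisfies $\mathbb E[\phi\,\mathcal L\psi]=-\mathbb E[\partial\phi\cdot\partial\psi]$.

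Suppose that $d\nu/d\ell=\sigma^2\Delta\nu+\zeta\nu$ at fixed $y$. Then the quotient rule shows that $\psi=\nu/\mu$ satisfies $\dot\psi=\mathcal L\psi+\zeta\psi$. Taking $\nu=-\sigma\nabla\mu$ and $\nu=q$ gives
$$\dot n=\mathcal Ln+n,\qquad \dot g=\mathcal Lg+\zeta g,\qquad \zeta=-\eta\,\sigma^2\frac{\Delta q}{q}.\tag{9}$$
With $\epsilon$ as in (3), $\zeta=-\frac{\eta}{1-\eta}\big(\mathbb E[|\epsilon|^2\mid y]-D\big)$. Hence $\mathbb E_q\zeta^2\le8\eta^2D$.

Every integrand below is bounded by sums of $g_\ell$ or $g_k$ times a polynomial in $|\log g|$ and in posterior moments of the noise under $\mu$ or $q$. By (8), these are integrable, locally uniformly in the level. Fubini's theorem and spatial cutoffs therefore justify the differentiations and integrations by parts.

**Step 1: dissipation of the density ratio.** Let $H=\mathbb E[g\log g]$ and $F=\mathbb E_q|\partial\log g|^2$. Data processing gives
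$$0\le H\le\tfrac D2\big(-\eta-\log(1-\eta)\big)\le\tfrac12\eta^2D .$$
Using (9), integrating the $\Delta q$ term by parts, and using $\mathbb E_q|\partial\log q|^2\le2D$, we get
$$H'=-F+\eta\,\mathbb E_q[\partial\log q\cdot\partial\log g]\le-\tfrac12F+\eta^2D .$$
Thus $\int_{a-1}^{a+1}F\,d\ell\le C\eta^2D$.

**Step 2: dissipation of the noise prediction.** Equation (9) gives
$$\frac{d}{d\ell}\mathbb E_q|n|^2=-2\,\mathbb E_q\|\partial n\|_F^2-4\,\mathbb E_q\big[n^\top(\partial n)\,\partial\log g\big]+\mathbb E_q\big[(2+\zeta)|n|^2\big].$$
The middle term is at most $\mathbb E_q\|\partial n\|_F^2+4\,\mathbb E_q[|n|^2|\partial\log g|^2]$.

Split the last expectation according to whether $|n|^2\le20D$. Since $\partial\log g=\partial\log q+n$ has moments polynomial in $D$, (8) and Cauchy–Schwarz give
$$\mathbb E_q[|n|^2|\partial\log g|^2]\le20DF+C .$$
Also, $\mathbb E_q[(2+|\zeta|)|n|^2]\le CD(1+\eta\sqrt D)\le CDK$. Integrating in $\ell$ and using Step 1 gives $\int_{a-1}^{a+1}\mathbb E_q\|\partial n\|_F^2\,d\ell\le CDK$. Therefore
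$$\mathcal E(\ell):=\mathbb E_q\Big[|\partial\log g|^2+\frac{\|\partial n\|_F^2}{D}+|\zeta|+\frac{|n|}{\sqrt D}\Big]\quad\text{satisfies}\quad\int_{a-1}^{a+1}\mathcal E\,d\ell\le CK.\tag{10}$$

**Step 3: a two-time functional.** Let $G(x,x')=xx'/(x+x')$ and $\phi(z)=e^{-|z|^2/D}$. For $\ell\le k$, define
$$\Theta(\ell)=\mathbb E\big[G(g_\ell,g_k)\,\phi(n_\ell-n_k)\big].$$
Then $\Theta(k)=\frac12$. With subscripts on $G$ denoting partial derivatives,
$$\Theta'=-\mathbb E\big[\partial(G_1\phi)\cdot\partial g_\ell\big]-\mathbb E\big[\partial(G\nabla\phi):\partial n_\ell\big]+\mathbb E\big[g_\ell G_1\phi\,\zeta+G\,\nabla\phi\cdot n_\ell\big].$$
Each of $xG_1$, $x'G_2$, $x^2|G_{11}|$ and $xx'|G_{12}|$ is at most $G$. Moreover, $|\nabla\phi|\le C/\sqrt D$ and $\|\nabla^2\phi\|_{\rm op}\le C/D$.

Expand the first two terms, and apply (6) to the functions from level $k$. Each resulting term is at most $CG$ times a product of two of
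$$|\partial\log g_\ell|,\qquad \|\partial n_\ell\|_F/\sqrt D,\qquad |\partial\log g_k|,\qquad \|\partial n_k\|_F/\sqrt D,$$
where each gradient is now taken at its own level. Bound products by sums of squares, and use $G\le\min\{g_\ell,g_k\}$. This gives
$$|\Theta'(\ell)|\le C\big(\mathcal E(\ell)+\mathcal E(k)\big).$$

Since $G\le(g_j+g_k)/4$ and $\mathbb Eg_j=\mathbb Eg_k=1$,
$$\tfrac12-\Theta(j)\ \ge\ \mathbb E\Big[\frac{g_j+g_k}{4}\,\big(1-\phi(n_j-n_k)\big)\Big]\ \ge\ \tfrac14\,\mathbb E_{q_k}\big[1-\phi(n_j-n_k)\big].$$
Take $j=k-h$ with $h\le1$, and integrate over $k$. By (10),
$$\int_a^{a+1}\mathbb E_{q_k}\big[1-\phi(n_{k-h}-n_k)\big]\,dk\le ChK .$$

**Step 4: conclusion.** If $|z|^2\le80D$, then $|z|^2\le CD(1-\phi(z))$. By (8), larger increments contribute at most $Ce^{-D}$ to $V$. So $\int_a^{a+1}V\,dk\le ChDK+Ce^{-D}$.

The last term is absorbed when $h\ge D^{-2}$. For $h<D^{-2}$ or $h>1$, Lemma A.1 already gives $V\le ChD$. Hence Lemma A.2 applies with
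$$B(h)=C\min\{D,\ hDK,\ h^2D^3\}.$$
This proves the upper bound in (b). The breakpoints of $B$ are $K/D^2$ and $1/K$. So $\int_0^1B(h)h^{-2}\,dh\le CDK\,(1+\log(D/K))$, which proves the upper bound in (a). ∎

### A.3 Lower bounds in Theorem 3.1

Write $y^{(1)}$ and $y^{(2)}$ for the two blocks of a state.

**Proposition A.3.** *There are absolute constants $\delta_0,c_0,C_0>0$ with the following property. Let $\eta\in[0,\frac12]$, $r_*\in[0.7,1.01]$ and $d^{-1/2}\le\delta\le\delta_0$. Let $\alpha\le\frac12$ satisfy*
$$\log(1/\alpha)\ge C_0+10\delta^2d-\eta^2d/100 .\tag{11}$$
*Then $N$ can be chosen so that the following holds for the teacher (5). Fix any $\sigma=e^k$ and any starting point $y_k=y$ with*
$$|\sigma-1|\le\delta,\qquad |y^{(1)}|^2\le\big(1+(1-\eta)\sigma^2\big)d,\qquad \big||y^{(2)}|/\sqrt d-r_*\big|\le\delta .\tag{12}$$
*For every $h\in[C_0/d,\ \delta^{-1/40}/d]$, with probability taken over the code,*
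$$\mathbb P\big(|n_k-\bar n|\ge c_0\sqrt d\big)\ge c_0\,\delta dh .$$

*Proof.* Write $h=C_*T/d$. We fix the constants in this order: $C_1$ in Step 2, then $C_*\ge1$ in Step 4, then $C_0$ large, then $\delta_0$ small. Thus $T$ exceeds a large constant and $T\le\delta^{-1/40}$. The dimension $d\ge\delta_0^{-2}$ is large.

**Step 1: the code size.** Put $\theta=y^{(2)}/\sigma^2$. Within $B$, the posterior weight of $c_i$ is proportional to $e^{\theta\cdot c_i}$. Let $\mathbf e=\theta/|\theta|$ at the starting point, and let $\perp$ denote projection onto $\mathbf e^\perp$. Define
$$\beta=L|\theta|/d,\qquad \beta_0=r_*/20-2\delta .$$
By (12), $\beta-\beta_0\in[\delta,3\delta]$. Both numbers lie in $[0.03,0.06]$.

The overlap $\xi_i=c_i\cdot\mathbf e/L$ has density $f_d(\xi)\propto(1-\xi^2)^{(d-3)/2}$. Choose $\xi_0\in(0,1)$ with $\frac{d-3}{d}\frac{\xi_0}{1-\xi_0^2}=\beta_0$. The variables $z_i=d(\xi_i-\xi_0)$ have total intensity
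$$\varphi(z)=(N/d)\,f_d(\xi_0+z/d).$$
Choose $N$ so that $\varphi(0)\in[1,2]$. This choice does not depend on $y$, $\sigma$ or $h$, and $e^{cd}\le N\le e^{d/100}$.

We have $(\log\varphi)'(0)=-\beta_0$. Also, $(\log\varphi)''\le-1/(2d)$ on the whole support, and $(\log\varphi)''\ge-2/d$ for $|z|\le d/8$. Hence
$$\varphi(z)\le2e^{-\beta_0z-z^2/(4d)}\ \text{ for all }z,\qquad \varphi(z)\ge e^{-\beta_0z-z^2/d}\ \text{ for }|z|\le d/8 .\tag{13}$$

**Step 2: a leading codeword.** Let $E_i$ be the event that
$$e^{\beta z_i}\in\Big[\frac1{T\delta},\frac2{T\delta}\Big],\qquad z_l\le0\ \text{ for all }l\ne i,$$
and that, with sums over $l\ne i$,
$$\sum e^{\beta z_l}\le\frac{C_1}{\delta},\quad \sum_{z_l\ge-1/\delta}e^{\beta z_l}\ge\frac1{C_1\delta},\quad \sum|z_l|e^{\beta z_l}\le\frac{C_1}{\delta^2},\quad \Big\|\sum e^{\beta z_l}c_l^\perp c_l^{\perp\top}\Big\|_F\le C_1d .\tag{14}$$

Since $\int_0^\infty\varphi\le C$, all the other $z_l$ are nonpositive with probability at least $c$. Conditional on this, they are independent, with total intensity between $\varphi/2$ and $2\varphi$ on $(-\infty,0]$. Using (13) and $\delta^2d\ge1$, we obtain the following conditional estimates.

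- The first and third sums have means at most $C/\delta$ and $C/\delta^2$.
- The second has mean at least $c/\delta$ and variance at most $\mathbb E\sum e^{2\beta z_l}\le C$.
- Given the $z_l$, the directions of the $c_l^\perp$ are independent and uniform. So the squared Frobenius norm has mean at most $L^4\big(C+C/(\delta^2(d-1))\big)\le Cd^2$.

For large $C_1$ and small $\delta_0$, the Markov and Chebyshev inequalities give (14) with conditional probability at least $\frac12$.

The interval prescribed for $z_i$ has constant length and lies in $(0,C\log d]$. By (13), $\varphi\ge cT\delta$ there. The events $E_i$ are disjoint, so their union has probability at least $cT\delta$.

We also require $c_i\cdot c_l\le L^2/2$ for all $i\neq l$. By the spherical cap bound, this fails with probability at most $N^2e^{-d/8}\le e^{-d/10}$, which is negligible. It remains to show that on these events $|n_k-\bar n|\ge c\sqrt d$.

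**Step 3: the teacher keeps attributing the state to $B$.** Use backward time $\tau=k-\ell\in[0,h]$, with primes for $\tau$-derivatives. Let $\omega$ be the posterior probability of $A$. Define
$$\Lambda_A(\theta)=\log\int e^{\theta\cdot c}\,U_L(dc),\qquad \Lambda_B(\theta)=\log\frac1N\sum_le^{\theta\cdot c_l}.$$
The teacher equation in the second block is
$$\theta'=\theta+\sigma^{-2}\big(\omega\nabla\Lambda_A+(1-\omega)\nabla\Lambda_B\big).\tag{15}$$
Both gradients have norm at most $L$. Throughout $[0,h]$ we therefore have $\sigma\in[0.99,1.01]$, $\theta\cdot\mathbf e\ge0.6\sqrt d$ and $|\theta'|\le2\sqrt d$. The log-odds of $B$ against $A$ equal $\log\frac{1-\alpha}{\alpha}+\Gamma_1+\Gamma_2$, with one term for each block.

*First block.* The vector $n^{(1)}$ is a positive multiple of $y^{(1)}$, so $|y^{(1)}|$ is nonincreasing in $\tau$. Put $s_A=1+\sigma^2$ and $s_B=s_A-\eta/2$. Using $\log(s_A/s_B)\ge\eta/(2s_A)$, (12) and $dh^2\le1$,
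$$\Gamma_1=\frac d2\log\frac{s_A}{s_B}-\frac{\eta\,|y^{(1)}|^2}{4s_As_B}\ \ge\ \frac{\eta d\,(0.48\,\eta-3h)}{4s_As_B}\ \ge\ \frac{\eta^2d}{100}-1 .$$

*Second block, at $\tau=0$.* Here $\Gamma_2=\Lambda_B-\Lambda_A$. By (13), $\int e^{\beta z}\varphi\,dz\le C\sqrt d\,e^{9\delta^2d}$. Together with (14), this gives
$$\Gamma_2(0)=\log\frac{\sum_le^{\beta z_l}}{\int e^{\beta z}\varphi\,dz}\ \ge\ -10\delta^2d-C .$$

*Second block, at later times.* Every density proportional to $e^{\beta z}\varphi(z)$ is $1/(2d)$-strongly log-concave. Integration by parts bounds its second moment about the mode by $2d$. So the radial eigenvalue of $\nabla^2\Lambda_A$ is at most $2L^2/d$. The other eigenvalues are at most $L/|\theta|$. Hence $\|\nabla^2\Lambda_A\|_{\rm op}\le C$ wherever $|\theta|\ge0.6\sqrt d$.

At $\tau=0$ the mode lies in $[0,6\delta d]$, so the posterior mean of $z$ under $A$ is $O(\delta d)$. Under $B$ it is $O(1/\delta)$, by (14). The $\mathbf e$-components of $\nabla\Lambda_A$ and $\nabla\Lambda_B$ thus differ by at most $C\delta\sqrt d$.

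The perpendicular component of $\nabla\Lambda_A$ is zero. That of $\nabla\Lambda_B$ is at most $CL/T+C\sqrt{\delta d}$. Indeed, codeword $i$ has weight $O(1/T)$, and the matrix bound in (14) controls the mean of the others. So $|\nabla\Lambda_B-\nabla\Lambda_A|\le C\sqrt d/T$ at $\tau=0$.

Convexity of $\Lambda_B$ and Taylor's formula for $\Lambda_A$ now give
$$\Gamma_2(\tau)\ge\Gamma_2(0)-Cdh/T-Cdh^2\ge\Gamma_2(0)-CC_* .$$
For large $C_0$, condition (11) implies $\omega\le\frac12$ on $[0,h]$. Since $\nabla\Lambda_A$ is a nonnegative multiple of $\theta$, equation (15) becomes
$$\theta'=a\,\theta+b\,\nabla\Lambda_B(\theta),\qquad a(\tau)\in[1,2],\quad b(\tau)\in[\tfrac13,2].\tag{16}$$

**Step 4: the leading codeword takes over.** Let $w$ be the weight of $c_i$ within $B$, and put $R=\log\frac w{1-w}$. Let $\bar c$ be the posterior mean of the other codewords. Then
$$\nabla\Lambda_B=wc_i+(1-w)\bar c,\qquad R'=(c_i-\bar c)\cdot\theta',\qquad \frac1{C_1T}\le e^{R(0)}\le\frac{2C_1}{T}.$$
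We have $(c_i-\bar c)\cdot\mathbf e\ge0$ and $\theta'\cdot\mathbf e\ge0.6\sqrt d-2L>0$. So the $\mathbf e$-component contributes nonnegatively to $R'$. Also, $|c_i^\perp|\ge0.99L$.

Consider the longest initial subinterval of $[0,h]$ on which
$$w\le0.9,\qquad R\ge R(0)-1,\qquad L|\theta^\perp|\le14\log T .\tag{17}$$
The weight of a codeword $l\ne i$ is proportional to $e^{(\beta+\gamma)z_l+\theta^\perp\cdot c_l}$, where $\gamma=L\,\theta(\tau)\cdot\mathbf e/d-\beta$ lies in $[0,\delta]$.

On the interval (17), each such term is at most $T^{14}e^{\beta z_l}$. By (14), their sum is at least $T^{-14}/(eC_1\delta)$. The squared norm of a mean is at most the norm of the second-moment matrix. Hence
$$|\bar c^\perp|^2\le CT^{28}\delta d .$$
Now $w\ge c/T$ and $T^{30}\delta\le\delta^{1/4}$. For small $\delta_0$, both $|\bar c^\perp|$ and $|\theta^\perp|$ are therefore at most $wL/100$. Substituting in (16) gives
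$$R'\ge\tfrac14wL^2,\qquad |(\theta^\perp)'|\le3wL .$$

It follows that $R$ increases, and that $L|\theta^\perp|\le12(R-R(0))\le13\log T$ for large $T$. So the last two conditions in (17) cannot end the interval.

While $w\le0.9$ we have $w\ge e^R/10$, and so $(e^{-R})'\le-L^2/40$. Thus $w$ reaches $0.9$ by time $40C_1T/L^2$. Choose $C_*=32000\,C_1$, so that this time equals $h/2$.

Once $w\ge0.9$, it cannot fall. Indeed, $(c_i-\bar c)\cdot\theta\ge R>0$, and the separation of the code gives
$$(c_i-\bar c)\cdot\nabla\Lambda_B\ \ge\ 0.9\cdot\tfrac12L^2-0.1\cdot2L^2>0 .$$
So $R'>0$ by (16).

**Step 5: the jump.** Let $\hat c=c_i^\perp/|c_i^\perp|$. Then
$$-n^{(2)}\cdot\hat c=\frac{1-\omega}{\sigma}\,\nabla\Lambda_B\cdot\hat c+O(\sqrt d\,h).$$
By Step 4, $\nabla\Lambda_B\cdot\hat c$ is $O(L/T)$ at $\tau=0$, nonnegative on $[0,h]$, and at least $L/2$ on $[h/2,h]$. Averaging gives $|n_k-\bar n|\ge L/20$ for large $T$. The event has probability at least $cT\delta\ge c_0\delta dh$. ∎

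We may decrease $\delta_0$ so that $\delta_0^{-1/80}\ge2C_0\ge2$.

**Completion of the proof of Theorem 3.1.** Take
$$\delta=c_1\eta+C_2d^{-1/2},\qquad c_1=\min\{\delta_0,\tfrac1{50}\},\qquad \alpha=e^{-C_0-20C_2^2},\qquad r_*^2=\tfrac1{400}+1-\eta,$$
where $C_2$ is a large absolute constant. Then (11) holds, and $\delta\le\delta_0$ for large $D$.

With probability $\alpha$, the state (3) comes from $A$ and is independent of the code. Suppose $|\sigma-1|\le\delta/2$. Its first block satisfies (12) with probability at least $\frac12$, because a $\chi^2_d$ variable has median at most $d$. Its second block does so independently with probability at least $\frac12$, by Chebyshev's inequality and the choice of $C_2$. Proposition A.3 gives
$$\mathbb E_{\rm code}\,\mathbb E_{q_k}|n_k-\bar n|^2\ge c\,\delta d^2h\qquad\text{for }C_0/d\le h\le\delta^{-1/40}/d .$$

The admissible levels $k$ form an interval of length at least $c\delta$, and $\delta^2d\asymp K$. Taking $h=C_0/d$ proves the lower bound in (b). For (a), equation (7) gives
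$$\mathbb E_{\rm code}\,\mathcal M\ \ge\ c\,\delta^2d^2\int_{C_0/d}^{\delta^{-1/40}/d}\frac{dh}{h}\ \ge\ c\,\delta^2d^2\log\frac1\delta\ \ge\ c\,DK\log\frac{eD}{K}.$$
In each case some code attains at least the average. ∎

### A.4 Proof of Theorem 3.2

Let $y_{-\infty}\sim p_0$ be the clean endpoint of a teacher trajectory. The state (4) is
$$\hat y=m(y_{-\infty}+\sigma\epsilon)+(1-m)y_k .$$

**Upper bound.** The vector $\tilde n=(y_k-y_{-\infty})/\sigma$ is an average of posterior means of standard Gaussians. Jensen's inequality gives $\mathbb Ee^{(1-m)|\tilde n|^2/2}\le m^{-D/2}$.

Condition on the trajectory, and compare $\hat y$ with $y_{-\infty}+\sigma\epsilon$, whose unconditional law is $\mu_k$. The ratio of their conditional Gaussian densities is at most
$$m^{-D}\exp\Big(\frac{(1-m)|\tilde n|^2}{2(1+m)}\Big).$$
By Jensen's inequality, $\mathbb E_{\mu_k}(q_k/\mu_k)^{1+m}\le C^D$. The flow preserves this quantity. Hölder's inequality then verifies the hypothesis of Lemma A.1, with exponent $c=m/(4(1+m))$. Lemma A.2 with $B(h)=C\min\{D,h^2D^3\}$ gives $\mathcal M\le CD^2$.

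**Lower bound.** Use (5) with $\eta=m(1-m)$, and with $\delta$ and $\alpha$ as above. Put $\ell_0=-\log d$. Let $\mu^A$ and $n^A$ denote the marginals and noise prediction of component $A$ alone, and likewise for $B$.

With probability $\alpha$, we may draw $y_{\ell_0}$ from $\mu^A_{\ell_0}$. Conditional on this, $\mathbb E|y_{-\infty}-y_{\ell_0}|\le Cd^{-1/2}$. Let $y^A_\ell$ start from the same point and follow the flow of $A$ alone.

The map $y\mapsto y-\sigma n$ is monotone, since its Jacobian is $\Sigma$. Therefore
$$e^{-k}|y_k-y^A_k|\le\int_{\ell_0}^k|n-n^A|(y^A_\ell,\ell)\,d\ell .$$
Here $n-n^A=(1-\omega)(n^B-n^A)$. The law of total variance gives $\mathbb E_\mu[\omega(1-\omega)|n^B-n^A|^2]\le D$. By Cauchy–Schwarz,
$$\mathbb E_{\mu^A}|n-n^A|\le\alpha^{-1}\sqrt{D\,\mathbb E_\mu[\omega(1-\omega)]}.$$
For $\sigma\le2$, the variance gap in the first block gives $\mathbb E_\mu[\omega(1-\omega)]\le\int\sqrt{\mu^A\mu^B}\le e^{-cd}$. Hence $\mathbb E|y_k-y^A_k|=o(1)$, uniformly over the code.

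Because of the fresh noise $m\sigma\epsilon$, the conditional law of $\hat y$ is then within $o(1)$ in total variation of the law of
$$\tilde y=m(y_{\ell_0}+\sigma\epsilon)+(1-m)y^A_k .$$
This variable is independent of the code.

The flow of $A$ moves each block along a ray. Put $S=\sqrt{1+\sigma^2}$. As $d\to\infty$, in probability and uniformly for $\sigma$ near $1$,
$$\frac{|\tilde y^{(1)}|^2}{d}\to S^2-2\eta S(S-1)<S^2-\eta\sigma^2,$$
$$\frac{|\tilde y^{(2)}|^2}{d}\to\Big(\frac m{20}+(1-m)\sqrt{\tfrac1{400}+\sigma^2}\Big)^2+m^2\sigma^2 .$$
Let $r_*^2$ be the second limit at $\sigma=1$. It lies in $[\frac12,\frac{401}{400}]$.

Since $\delta$ is now bounded below, (12) holds with probability $1-o(1)$ on a fixed interval of levels. For $h\in[C_0/d,2C_0/d]$, Proposition A.3 gives $|n_k-\bar n|\ge c\sqrt d$ with probability bounded below, and the $o(1)$ error in total variation does not change this. Thus
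$$\mathbb E_{\rm code}\,\mathcal M\ \ge\ c\int_{C_0/d}^{2C_0/d}\frac{d}{h^2}\,dh\ \ge\ cD^2 .\qquad∎$$

## Appendix B: Limitations

The results concern exact, unguided teachers. A classifier-free guided velocity generally does not satisfy (9), so the upper bound does not cover it. The lower bounds use constructed distributions, and their constants are not optimized. We ran no experiments and do not claim that Corollary 3.3 improves sample quality. Fu et al. report their best ablation FID at $m=\frac12$, so averaging may have benefits that the JVP statistic does not measure.
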